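# Subgame Resolving Works for Extensive-Form Correlated Equilibrium and Fails One Move Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgame resolving succeeds in two-player zero-sum games because a subgame of any size can be coordinated with the rest of the game through short vectors of probabilities and values. Ling and Fang (2022) brought the technique to *extensive-form correlated equilibria* (EFCE) of two-player games without chance, and proposed extending it to other equilibria. We ask which equilibria can be found in this way at all, and measure a resolving method by the number of bits that its subgame solvers exchange. Let $m$ be the size of the game above the subgames. We show that (i) in every perfect-recall game, with any number of players and with chance, $\mathrm{poly}(m,\log(1/\varepsilon))$ bits suffice for an $\varepsilon$-EFCE, (ii) if a player may see one recommendation one move early, then $2^{m^{\Omega(1)}}$ bits are necessary at $\varepsilon=1/m$, even with two players and two subgames, and (iii) approximately maximizing welfare requires $2^{\Omega(m)}$ bits. The lower bounds are unconditional. Result (ii) covers Nash, normal-form correlated and linear correlated equilibria, although the last of these can be computed in polynomial time.

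## 1 Introduction

Large imperfect-information games are solved in pieces. The top of the game, called the *trunk*, is handled in advance, and a subgame is solved again when play reaches it. In two-player zero-sum games nothing is lost by doing so: the pieces need only exchange reach probabilities and counterfactual values at their common boundary (Burch, Johanson, and Bowling 2014; Brown and Sandholm 2017).

Guarantees for general-sum games are weaker. Ling and Fang (2022) refine a correlated blueprint in a two-player game without chance, so that incentives to deviate do not worsen. Li and Huang (2026) bound, after the fact, the harm done by an uncorrelated update in a multiplayer game. Both guarantees are relative to a blueprint. They leave open whether an equilibrium of a general game can be assembled from separately solved subgames, and which kind of equilibrium one should aim for.

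In this paper, we show that the answer depends on *when* players see their recommendations. First, we define a model of resolving that limits only the information passed between subgames. Second, we show that EFCE can be resolved in every game, with any equilibrium solver used as a black box inside the subgames. Third, and this is our main result, we prove that the cost becomes exponential once a player can look at her next recommendation before making her current move. This rules out efficient resolving for Nash equilibrium and for the standard stronger notions of correlation. We also show that with chance, resolving cannot approximately maximize welfare. To our knowledge, these are the first communication lower bounds for subgame resolving.

| Goal | Bits exchanged between subgames |
|---|---|
| $\varepsilon$-EFCE, $n$ players | $O(nm^3\log^2(m/\varepsilon))$ |
| Preview, linear correlated, normal-form correlated or Nash equilibrium, $\varepsilon=1/m$ | $2^{m^{\Theta(1)}}$ |
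| Welfare within $1/16$ of the best EFCE | $2^{\Omega(m)}$ |

## 2 Background and Related Work

Let $\mathcal G$ be a finite extensive-form game with perfect recall, players $P_1,\dots,P_n$, and payoffs $u_i\in[0,1]$. Chance moves are allowed. A *sequence* of a player is the empty sequence or a pair $(I,a)$ of one of her information sets (infosets) and an action there. We write $\sigma(I)$ for her last sequence before $I$, and $\sigma_i(w)$ for the last sequence of $P_i$ before node $w$.

**Sequence-form strategies.** A *plan* chooses an action at each of a player's infosets that her own earlier choices do not rule out. We identify it with the vector $\pi_i$ that is $1$ on the sequences it plays and $0$ elsewhere. The convex hull of the plans is the sequence-form polytope.

### 2.1 Correlated Equilibria

A mediator draws a profile of plans from a distribution $\mu$, independently of chance, and recommends its actions. Equilibrium notions differ in what a deviating player may see.

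**Definition 1 (Causal and preview deviations).** In a *causal deviation*, a player sees the recommendation at each infoset she reaches, up to and including the first one she disobeys. A *preview deviation* names one sequence $(I,a)$ and one of her infosets $I'$ with $\sigma(I')=(I,a)$. She obeys unless $(I,a)$ is recommended. In that case, before moving at $I$, she also sees the recommendation waiting at $I'$. She then plays as she likes and sees no further recommendations.

**Definition 2 (Equilibria).** The distribution $\mu$ is an *$\varepsilon$-EFCE* if no causal deviation raises a player's expected payoff by more than $\varepsilon$. It is an *$\varepsilon$-preview equilibrium* if, in addition, no preview deviation does.

EFCE is due to von Stengel and Forges (2008). In an $\varepsilon$-EFCE, every trigger sequence has exploitability at most $\varepsilon$ in the sense of Ling and Fang. If plans are completed with fixed default actions, then recommendations after a disobedience carry no information. The behavioral deviations of Morrill et al. (2021) therefore also gain at most $\varepsilon$ in expected payoff.

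A *linear correlated equilibrium* (LCE) resists every linear map of a player's sequence-form polytope into itself (Farina and Pipis 2023). A *normal-form correlated equilibrium* (NFCE) resists every map from plans to mixed strategies. Causal and preview deviations are linear (Appendix A), so for each $\varepsilon$,

$$\text{Nash}\ \subseteq\ \text{NFCE}\ \subseteq\ \text{LCE}\ \subseteq\ \text{preview}\ \subseteq\ \text{EFCE}.$$

**Known algorithms and lower bounds.** An EFCE and an LCE can both be computed in polynomial time (Huang and von Stengel 2008; Farina and Pipis 2024), using the "ellipsoid against hope" of Papadimitriou and Roughgarden (2008). Anagnostides et al. (2026) prove hardness of small-support correlated equilibria in concave and polytope games, and an exponential lower bound for swap regret in extensive-form games. Those results concern nonlinear deviations. Earlier communication lower bounds divide the input among the *players* (Babichenko and Rubinstein 2017; Ganor and Karthik 2017). Here it is divided among *subgames*, and each solver knows everyone's payoffs in its subgame.

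### 2.2 Subgames

We use the notion of subgame from Ling and Fang.

**Definition 3 (Subgames and trunk).** A *subgame* is a set of nodes that contains all descendants of its members and splits no infoset. Fix disjoint subgames $1,\dots,J$. A *root* of a subgame is a node of it with no parent in it. The *trunk* consists of the nodes outside all subgames, together with the roots. Its size is denoted by $m$.

We assume $2\le n\le m$ and $0<\varepsilon\le 1/2$. The subgames may be arbitrarily larger than the trunk.

## 3 Subgame Resolving as Communication

**Definition 4 (Resolving protocol).** There is one solver per subgame. All solvers know the trunk, and only solver $j$ knows subgame $j$. The solvers have unlimited computing power, share a random string hidden from the players, and write bits on a common board. At the end, the board and the random string determine the recommendations in the trunk, and each solver outputs those in its own subgame. The protocol *implements* the distribution of the resulting profile. Its *cost* is the largest number of bits written.

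This model includes the exchange of beliefs, counterfactual values, safety bounds and parameters of learned value functions, over any number of rounds. A protocol only has to sample one profile, so the equilibrium needs neither a small support nor a short description.

In actual play, only the solver of the subgame that is reached produces its output. As Ling and Fang observe, incentives must still be evaluated as though every solver had done so.

## 4 Subgame Resolving for EFCE in Every Game

**Theorem 1 (EFCE can be resolved).** There is a resolving protocol of cost $O(nm^3\log^2(m/\varepsilon))$ that implements an $\varepsilon$-EFCE of every game.

The protocol combines the decomposition of Burch, Johanson, and Bowling with the cutting-plane idea of Papadimitriou and Roughgarden.

**Local games.** Let $Q_i$ be the sequence-form polytope of $P_i$ in the trunk, and let $x\in Q=\prod_iQ_i$. For a trunk node $w$, put

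$$\gamma_i(w,x)=\Pr[\text{chance plays to }w]\prod_{l\ne i}x_l[\sigma_l(w)].$$

The *local game* $\mathcal G_j(x)$ starts at a uniformly random root $w$ of subgame $j$. It keeps the subgame's infosets and multiplies the payoffs of $P_i$ below $w$ by $\gamma_i(w,x)$. Solver $j$ uses any fixed rule to select an $\eta$-EFCE $\mu_j(x)$ of this game.

Let $V_i(w,x)$ be the expected unscaled payoff from root $w$ when everyone obeys $\mu_j(x)$. At a leaf outside the subgames, let $V_i(w,x)=u_i(w)$. Summing over these roots and leaves, define

$$g_i(x)[\sigma]=\sum_{w:\ \sigma_i(w)=\sigma}\gamma_i(w,x)V_i(w,x).$$

**Gluing local equilibria.** Let $\mathcal M_i$ be the set of matrices with entries in $[0,1]$ that map $Q_i$ into itself.

**Lemma 1 (Gluing).** Draw $x$ from a finitely supported distribution $\lambda$ on $Q$. Given $x$, independently draw a trunk plan with mean $x_i$ for each player and a profile from each $\mu_j(x)$. Discard the recommendations that a player's trunk plan rules out. Then a causal deviation of $P_i$ gains at most

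$$m\eta+\max_{M\in\mathcal M_i}\mathbb E_{x\sim\lambda}\langle Mx_i-x_i,\ g_i(x)\rangle .$$

The remaining problem has dimension $O(m^2)$, and Appendix B solves it with $O(m^2\log(m/\varepsilon))$ evaluations of $g$. The result is the following mediator.

> **Algorithm 1: Resolving an EFCE**
> 1. Before play, query the solvers for their root values and compute $\lambda$. Keep no subgame strategies.
> 2. Secretly draw $x\sim\lambda$. In the trunk, recommend independently according to the $x_i$.
> 3. On entering subgame $j$, recompute $\mu_j(x)$. Recommend from it to the players who have obeyed so far.

The recommendations in step 3 may reveal $x$. This does no harm, because the trunk has already been played. A preview would reveal it earlier.

## 5 Subgame Resolving Fails with One Preview

**Theorem 2 (One preview makes resolving exponential).** There is a constant $c_0>0$ such that the following holds for all large $m$. Any resolving protocol that implements a $(1/m)$-preview equilibrium in all two-player games with two subgames and trunk size at most $m$ has cost at least $2^{m^{c_0}}$. The same bound therefore holds for LCE, NFCE and Nash equilibrium. Conversely, cost $(m/\varepsilon)^{O(nm)}$ suffices for an $\varepsilon$-Nash equilibrium of every game.

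Call the two solvers Alice and Bob. We need three ingredients: (A) a long computation that they cannot shorten, (B) a way to read progress in that computation from an average of short vectors, and (C) a game whose equilibria reach its end.

**(A) A hidden line.** Let $T=2^h$. A *record* is a string of $O(h^2)$ bits that carries an index in $\{0,\dots,T-1\}$. In a *line instance*, Alice and Bob hold sets of records with

$$\mathcal R_A\cap\mathcal R_B=\{p_0,\dots,p_{T-1}\},$$

where $p_t$ has index $t$ and $p_0$ is public. Alice also holds a map on records that sends $p_t$ to $p_{t+1}$ for even $t$. Bob holds one that does so for odd $t<T-1$. This is a communication version of Sink-of-Verifiable-Line (Abbott, Kane, and Valiant 2004; Bitansky, Paneth, and Rosen 2015).

**Lemma 2 (The line is hard).** A randomized protocol in which Alice outputs $p_{T-1}$ with probability at least $1/4$ on every line instance has cost $\Omega(T)$.

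**(B) Ladders and sketches.** For an $h$-bit number $t$, let $t|\ell$ keep its $\ell$ leading bits and set the others to zero. A *ladder* $s$ of index $\operatorname{ind}(s)=t$ is a tuple of records $(R_1,\dots,R_h)$ in which $R_\ell$ has index $t|\ell$. These checkpoints resemble those of Bennett (1989).

An *$A$-ladder* has all its records in $\mathcal R_A$, and $B$-ladders are defined likewise. The *true* ladders are $s_t=(p_{t|1},\dots,p_{t|h})$. One can form $s_{t+1}$ from $s_t$ and $p_{t+1}$, because $(t+1)|\ell$ is always $t|\ell$ or $t+1$. We call this *advancing* the ladder.

Put $\alpha=1/(1000h^2)$. Fix a vector $c_R\in\{\pm1\}^k$ for every record, with $|\langle c_R,c_{R'}\rangle|\le\alpha k$ whenever $R\ne R'$. Hoeffding's inequality and a union bound allow $k=O(h^6)$. The *sketch* of a ladder is

$$c(s)=\frac1h\sum_{\ell=1}^h c_{R_\ell}\in[-1,1]^k.$$

We extend $c$ linearly to distributions over ladders and write $|a|=\|a\|_2/\sqrt k$ for $a\in\mathbb R^k$. As in streaming algorithms (Charikar, Chen, and Farach-Colton 2002), frequent records can be recovered from an average sketch.

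Alice's *decoder* $D_A$ maps a vector $a$ to an $A$-ladder in three steps.

1. List $p_0$ and every $R\in\mathcal R_A$ with $\langle c_R,a\rangle>2\alpha k$.
2. Take a ladder of largest index whose records are all listed, breaking ties in a fixed way.
3. If its index is even, advance it using Alice's map, provided that the result is an $A$-ladder.

Bob's decoder $D_B$ is symmetric and advances odd indices below $T-1$.

**Lemma 3 (Decoding).** Suppose $|a-c(\nu)|\le\alpha$ for a distribution $\nu$ over $B$-ladders. Then $D_A(a)$ is true and has odd index. If $\nu$ is supported on true ladders, then also

$$\nu\big(\operatorname{ind}>\operatorname{ind}(D_A(a))\big)\le 1/200 .$$

The same holds with $A$ and $B$ exchanged, except that the index of $D_B(a)$ is even or equal to $T-1$.

**(C) The game.** Let $e(s)$ be the 0/1 vector, indexed by nonempty binary strings of length at most $h$, that marks the $h$ prefixes of $\operatorname{ind}(s)$. Put $f(s)=(e(s),c(s))$, again extended linearly. Its Euclidean norm is at most $\rho=\sqrt{h+k}$.

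The game has parameters $\delta,\kappa\in(0,1/2]$ and an integer $N$. Let $Y$ be the grid of spacing $1/N$ in $[-1,1]$.

In the trunk, chance draws independent uniform types $\theta,\theta'\in[k]$. Player $P_1$ sees only $\theta$ and chooses $y\in Y$. Player $P_2$ sees only $\theta'$ and chooses $y'\in Y$. A public fair coin then selects subgame $A$ or $B$.

In subgame $A$, a *proposal* is the uniform distribution on a multiset of $N$ $A$-ladders. The *host* $P_1$ chooses a forecast $a\in Y^k$ and a proposal $q$. Simultaneously, the *guest* $P_2$ chooses a proposal $r$. Their losses are

$$
\begin{aligned}
\text{host:}\quad&(a_{\theta'}-y')^2+\big\|f(q)-(1-\delta)f(r)-\delta f(D_A(a))\big\|^2+\big(y-c(q)_\theta\big)^2,\\
\text{guest:}\quad&\kappa\,\|f(r)-f(q)\|^2 .
\end{aligned}
$$

Each payoff is $1-\text{loss}/\Lambda$, where $\Lambda=8+4\rho^2$. Subgame $B$ is the mirror image, with host $P_2$, $B$-ladders and decoder $D_B$. Alice can build subgame $A$ from her input, and Bob can build $B$ from his.

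The first term makes the host forecast the other player's trunk moves. The third makes her own trunk move show one coordinate of the sketch of her proposal. This is where the preview is used: she can see her proposal before moving in the trunk.

A difficulty remains. The mediator could give different proposals to different types, and their coordinates could combine into the sketch of a record that nobody proposed. The middle term prevents this. It is a beauty contest (Morris and Shin 2002), similar in form to the damped imitation games of Anagnostides et al. (2026). We show that it forces all types to nearly agree. We also show that it stops the decoded ladder from usually lying ahead of the host's proposal. Yet each decoder keeps up with the other side's proposal, and the two decoders use different parities. These requirements can all be met only at the end of the line.

**Lemma 4 (Equilibria reach the end).** For large $h$, one can choose $N,1/\delta,1/\kappa,1/\varepsilon\le\mathrm{poly}(h)$ so that the following holds in every $\varepsilon$-preview equilibrium. If $a$ is the forecast recommended in subgame $A$ to a uniformly random type of $P_1$, then $D_A(a)=s_{T-1}$ with probability at least $1/4$.

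**Completing the reduction.** The trunk has $O(k^2N^2)=\mathrm{poly}(h)$ nodes. Given $m$, choose $h=m^{\Omega(1)}$ so that the trunk has size at most $m$ and the $\varepsilon$ of Lemma 4 is at least $1/m$. Alice and Bob run the resolving protocol. Alice then draws a type, decodes its forecast, and outputs the last record of the ladder. By Lemmas 2 and 4, the cost is $\Omega(2^h)$. This proves the lower bound in Theorem 2. The converse is proved in Appendix E.

The subgames here have size $2^{\mathrm{poly}(m)}$. Large subgames are unavoidable in such a bound, since a solver can always write its whole subgame on the board.

## 6 Subgame Resolving and Social Welfare

Ling and Fang also use resolving to raise social welfare, the sum of the players' payoffs. Once chance is allowed, Theorem 1 cannot be strengthened to select an approximately best EFCE.

**Theorem 3 (Welfare cannot be resolved).** Consider two-player common-payoff games with chance, two subgames and trunk size at most $m$. A resolving protocol whose expected welfare is always within $1/16$ of the best EFCE's has cost $2^{\Omega(m)}$.

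## 7 Conclusion

An EFCE of any perfect-recall game can be assembled from separately solved subgames, with communication independent of their size and polynomial in the trunk. Showing one recommendation one move early makes the dependence on the trunk exponential. EFCE and LCE are both computable in polynomial time, but only the former supports efficient resolving in general. Our lower bound for previews uses chance and inverse-polynomial accuracy. We leave open the cases of constant accuracy and of two-player games without chance.

## A. Causal and Preview Deviations Are Linear

It suffices to consider deterministic deviations. For a causal deviation, set $M[\sigma,\sigma']=1$ in the following two cases, and to $0$ otherwise:

- $\sigma'=\sigma$, and the player obeys every recommendation along $\sigma$.
- $\sigma'=(I,a)$ is a recommendation that she disobeys after obeying all earlier ones, and $\sigma$ is a sequence at or below $I$ that she then plays.

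A sequence that she plays is reached either obediently or after a unique first disobedience. Hence she plays $M\pi$ when the mediator draws $\pi$. Rows of trunk sequences involve only columns of trunk sequences, so the restriction of $M$ to the trunk lies in $\mathcal M_i$.

A preview deviation zeroes the entries of $\pi$ at or below $(I,a)$ and adds $\sum_{a'}\pi[(I',a')]\,z_{a'}$. Here $z_{a'}$ is the continuation from $I$ chosen on seeing $a'$. This map is also linear.

## B. Proof of Theorem 1

**Proof of Lemma 1.** Fix a deterministic causal deviation of $P_i$, with trunk matrix $M$. Condition on $x$ and on her trunk plan $\pi_i$. She plays $z=M\pi_i$ in the trunk. The other trunk plans and the subgame profiles remain independent, with their original laws given $x$.

By perfect recall, each of her infosets in subgame $j$ has a unique last trunk sequence $\sigma$. Define a deviation in $\mathcal G_j(x)$ that acts as she does where $z[\sigma]=1$ and obeys elsewhere. It is causal: if she obeyed along $\sigma$ she is still following a causal rule, and otherwise she is following a fixed strategy.

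Let $V_i'(w)$ be her expected payoff from root $w$ under this deviation, and let $m_j$ be the number of roots of subgame $j$. Since $\mu_j(x)$ is an $\eta$-EFCE,

$$\frac1{m_j}\sum_w z[\sigma_i(w)]\,\gamma_i(w,x)\big(V_i'(w)-V_i(w,x)\big)\le\eta .$$

Multiplying by $m_j$ and summing over $j$ shows that her conditional payoff in $\mathcal G$ is at most $\langle z,g_i(x)\rangle+m\eta$. Given $x$, the mean of $z$ is $Mx_i$, and obedience pays $\langle x_i,g_i(x)\rangle$. Averaging proves the lemma. ∎

**Finding $\lambda$.** Set $\eta=\varepsilon/(4m)$. On a query $x$, the solvers write every $V_i(w,x)$, rounded within $\eta$ to a number in $[0,1]$. This takes $O(nm\log(m/\varepsilon))$ bits and gives vectors $\tilde g_i$ with $\|\tilde g_i-g_i\|_1\le m\eta$.

The polytope $\mathcal M=\prod_i\mathcal M_i$ has dimension $d\le4m^2$, since there are at most $m+n$ trunk sequences. On it, define the affine function

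$$L_x(M)=\sum_i\langle M_ix_i-x_i,\ \tilde g_i(x)\rangle,\qquad |L_x|\le nm .$$

Start with $K_1=\mathcal M$. In round $t$, let $M^t$ be the centroid of $K_t$, and let $x_i^t\in Q_i$ be a fixed point of $M_i^t$, which exists by Brouwer's theorem. Query $x^t$ and set $K_{t+1}=K_t\cap\{L_{x^t}\ge0\}$. With a fixed rule for choosing fixed points, every solver can compute $x^t$ from the board.

If $L_{x^t}$ vanishes on $\mathcal M$, stop and let $\lambda$ be the point mass at $x^t$. Otherwise $L_{x^t}=0$ is a hyperplane through the centroid. By Grünbaum (1960), the cut then multiplies $d$-dimensional volume by at most $1-1/e$.

Suppose that after $t$ rounds some $M^*\in\mathcal M$ has $L_{x}(M^*)\ge\varepsilon/2$ at every queried $x$. For $\beta=\varepsilon/(4nm)$, the set $(1-\beta)M^*+\beta\mathcal M$ survives all cuts, so $\beta^d\le(1-1/e)^t$. Hence no such $M^*$ exists after $O(m^2\log(m/\varepsilon))$ rounds. The minimax theorem then gives a distribution $\lambda$ on the queries with $\mathbb E_\lambda L_x(M)\le\varepsilon/2$ for all $M\in\mathcal M$.

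Take $M_l$ to be the identity for every $l\ne i$. By Lemma 1, $P_i$ gains at most $m\eta+\varepsilon/2+m\eta=\varepsilon$. Multiplying the number of rounds by the bits per round gives the stated cost. ∎

**Running time.** Centroids are used only to keep the proof short. For an explicit polytope $Q$ and an oracle for a map $F$ of norm at most $B$, Zhang et al. (2025, Theorem 4.1) find $\lambda$ with $\mathbb E_\lambda\langle F(x),\phi(x)-x\rangle\ge-\varepsilon/2$ for all linear $\phi:Q\to Q$. Their running time is polynomial in the size of $Q$ and $\log(B/\varepsilon)$. Taking $F=-\tilde g$ performs step 1 of Algorithm 1 with $\mathrm{poly}(m,\log(1/\varepsilon))$ operations and solver calls.

## C. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** We use the lifting theorem of Göös, Pitassi, and Watson (2017, Theorem 2). Encode each bit of $Z\in\{0,1\}^K$ by giving Bob a string of length $K^{256}$ and Alice a pointer to a position holding that bit. The theorem says that for any randomized protocol of cost $C$, there is a randomized decision tree making $O(C)$ queries to $Z$ whose output is within $o(1)$ in total variation of the protocol's transcript on a uniformly random encoding of $Z$.

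*A hard table.* Let $L=T/2$. Let $\omega_0=0^{2h}$, and draw passwords $\omega_1,\dots,\omega_L$ independently and uniformly from $\{0,1\}^{2h}$. The table $Z$ has a cell $(t,\omega)$ for each $0\le t<L$ and each password $\omega$. Cell $(t,\omega_t)$ holds $(1,\omega_{t+1})$, and all other cells hold zeros. Thus $K=2^{O(h)}$.

An algorithm that queries at most $L-2$ cells finds $\omega_{L-1}$ with probability at most $L2^{-2h}=o(1)$. To see this, use an oracle that answers zero in row $t\ge1$ until it has revealed $\omega_t$ from row $t-1$. Unrevealed passwords are independent of its answers. Each query therefore distinguishes it from the real table with probability at most $2^{-2h}$. It does not reveal $\omega_{L-1}$ within $L-2$ queries, so the final guess also succeeds with probability at most $2^{-2h}$.

*The line.* Given an encoding of $Z$, define records as follows.

- The only record of index $0$ is $p_0$. It *names* $\omega_0$.
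- A record of index $2t+1$ contains a record of index $2t$, naming some $\omega$, and pointers for the bits of cell $(t,\omega)$.
- A record of index $2t+2$ contains a password $\omega$, pointers for the bits of cell $(t,\omega)$, and a password $\omega'$, which it names.

Records have $O(h^2)$ bits. Both parties accept $p_0$. Alice accepts a record if all pointers in it, including embedded ones, are hers. Bob accepts a record of index $2t+2$ if his strings spell $(1,\omega')$ at its pointers. He accepts a record of odd index if he accepts the embedded record. Let $\mathcal R_A$ and $\mathcal R_B$ be the accepted sets.

A jointly accepted record of index $2t+2$ must have $\omega=\omega_t$ and $\omega'=\omega_{t+1}$. So exactly one record of each index is jointly accepted. Alice advances from even indices by appending her pointers, and Bob advances from odd indices by reading his strings. This is a line instance.

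The record $p_{T-1}$ reveals $\omega_{L-1}$, and Alice can append her guess for it to the transcript with $2h$ bits. Lifting gives a tree with $O(C+h)$ queries that finds $\omega_{L-1}$ with probability at least $1/4-o(1)$. Hence $C=\Omega(T)$. ∎

**Proof of Lemma 3.** Let $w(R)$ be the expected fraction of a ladder's $h$ positions that hold $R$ under $\nu$. Near-orthogonality and Cauchy–Schwarz give

$$\big|\langle c_R,a\rangle/k-w(R)\big|\le2\alpha .$$

A listed record other than $p_0$ thus has $w(R)>0$, and so lies in $\mathcal R_A\cap\mathcal R_B$. The ladder chosen in step 2 is therefore some $s_t$. After step 3 it is true and has odd index.

Now let $\nu$ be supported on true ladders. An index $t'>t$ first differs from $t$ at a position $\ell$ where $t$ has a zero. Fix $\ell$, and let $t^+>t$ be the common value of $t'|\ell$ for these indices. Every corresponding ladder $s_{t'}$ contains all the records of $s_{t^+}$. If these ladders had total mass at least $5h\alpha$, each of those records would have $w(R)\ge5\alpha$ and would be listed. This contradicts the maximality of $t$. Summing over $\ell$ gives $\nu(\operatorname{ind}>t)\le5h^2\alpha=1/200$. The proof for $D_B$ is symmetric. ∎

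## D. Proof of Lemma 4

We choose $\delta$ at the end. In terms of it, set

$$N=\lceil9\rho^2/\delta^4\rceil,\qquad \kappa=\frac{\delta^4}{12\rho^2},\qquad \varepsilon=\frac{\kappa\delta^4}{6\Lambda k|Y|}.$$

Call a quantity *small* if it is at most $\mathrm{poly}(h)\sqrt\delta$, for a polynomial independent of $\delta$ and of the instance. Recall that $k$, $\rho$ and $1/\alpha$ are polynomially bounded in $h$ and do not depend on $\delta$.

Draw a profile $\pi$ from an $\varepsilon$-preview equilibrium, and draw $\theta,\theta'$ independently. Let $\mathbf y,\mathbf y'\in Y^k$ list the trunk moves that $\pi$ recommends to all types of the two players. Let $(a,q)$ and $r$ be its recommendations to the drawn types in subgame $A$, and put $\tau=D_A(a)$. Define $a',q',r'$ and $\tau'=D_B(a')$ in the same way for subgame $B$. We condition on the following information:

$$\mathcal F=(\theta,\mathbf y_\theta,a,q),\qquad \mathcal H=(\theta',\mathbf y'_{\theta'},r),\qquad \mathcal F'=(\theta',\mathbf y'_{\theta'},a',q').$$

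Each statement below has a mirror image with the same proof.

We also use one property of $f$. For each $t$ there is a 0/1 vector $b_t$ with at most $h$ ones such that

$$\langle b_t,f(s)\rangle=\mathbf 1[\operatorname{ind}(s)>t]. \tag{1}$$

It marks the strings obtained by cutting $t$ just after one of its zeros and changing that zero to one.

### D.1 Consequences of equilibrium

We claim that

$$\mathbb E\big|a-\mathbb E[\mathbf y'\mid\mathcal F]\big|^2+\mathbb E\big\|f(q)-(1-\delta)\mathbb E[f(r)\mid\mathcal F]-\delta f(\tau)\big\|^2+\mathbb E\big(\mathbf y_\theta-c(q)_\theta\big)^2\le\delta^4, \tag{2}$$

$$\mathbb E\big\|f(r)-\mathbb E[f(q)\mid\mathcal H]\big\|^2\le\delta^4. \tag{3}$$

For any distribution $\nu$ over $A$-ladders, some proposal $\tilde q$ has $\|f(\tilde q)-f(\nu)\|^2\le\rho^2/N$. Indeed, this holds in expectation for $N$ independent samples from $\nu$.

The type $\theta'$ is uniform and independent of $(\pi,\theta)$. Hence the host's expected loss in $A$ is the left side of (2) plus conditional variances of $\mathbf y'$ and $(1-\delta)f(r)$. The same decomposition, with the same variances, holds if she replaces her trunk move, forecast and proposal by functions of $\mathcal F$.

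She can bring the three terms of (2) down to a total of at most $3\rho^2/N$. She first rounds $\mathbb E[\mathbf y'\mid\mathcal F]$ to a forecast $\tilde a$. She then chooses $\tilde q$ to approximate the distribution $(1-\delta)\mathbb E[r\mid\mathcal F]+\delta D_A(\tilde a)$, where a ladder is read as a point mass. Finally she rounds $c(\tilde q)_\theta$ to a trunk move.

A preview of subgame $A$ shows her exactly $\mathcal F$. She then has no recommendation in $B$ and plays a fixed proposal there, which adds at most $4\kappa\rho^2$ to her loss. This behavior is a combination of $k|Y|$ preview deviations, one for each nonempty trunk sequence. They act on disjoint events, so their gains add. The left side of (2) is therefore at most

$$3\rho^2/N+4\kappa\rho^2+2\Lambda k|Y|\varepsilon\le\delta^4 .$$

The guest can replace $r$ by a proposal approximating $\mathbb E[q\mid\mathcal H]$. This changes only his last move, so it is causal. The left side of (3) is thus at most $\rho^2/N+2\Lambda\varepsilon/\kappa\le\delta^4$.

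### D.2 A test inequality

Let $\Phi$ map proposals to vectors of norm at most $C$. Since $\Phi(q)$ is determined by $\mathcal F$ and $\Phi(r)$ by $\mathcal H$, inequalities (2) and (3) give

$$\mathbb E\langle\Phi(q),f(q)-(1-\delta)f(r)-\delta f(\tau)\rangle\le C\delta^2,\qquad \mathbb E\langle\Phi(r),f(r)-f(q)\rangle\le C\delta^2 .$$

Adding $1-\delta$ times the second to the first yields

$$(1-\delta)\,\mathbb E\langle\Phi(q)-\Phi(r),f(q)-f(r)\rangle+\delta\,\mathbb E\langle\Phi(q),f(q)-f(\tau)\rangle\le2C\delta^2. \tag{4}$$

Call $\Phi$ *monotone* if the first inner product in (4) is nonnegative for all pairs of proposals. In that case

$$\mathbb E\langle\Phi(q),f(q)-f(\tau)\rangle\le2C\delta. \tag{5}$$

We use three choices of $\Phi$.

### D.3 All types agree, so decoded ladders are true

Take $\Phi=f$ in (4). The second inner product is at least $-2\rho^2$, so $\mathbb E\|f(q)-f(r)\|^2$ is small.

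Let $\bar q=\mathbb E[q\mid\pi]$ be the average proposal over the host's types. Given $\pi$, the proposal $q$ depends only on $\theta$ and $r$ only on $\theta'$, so they are independent. Hence

$$\mathbb E\|f(q)-f(\bar q)\|^2\le\mathbb E\|f(q)-f(r)\|^2 .$$

Because $c$ is a block of $f$, it follows from (2) that

$$\mathbb E|\mathbf y-c(\bar q)|^2=\mathbb E\big(\mathbf y_\theta-c(\bar q)_\theta\big)^2\le2\delta^4+2\,\mathbb E\|f(q)-f(\bar q)\|^2$$

is small.

Put $\nu=\mathbb E[q\mid\mathcal F']$, a distribution over $A$-ladders. It equals $\mathbb E[\bar q\mid\mathcal F']$, since $\theta$ is independent of $(\pi,\theta')$. The mirror image of (2) and Jensen's inequality show that

$$\mathbb E|a'-c(\nu)|^2\le2\delta^4+2\,\mathbb E|\mathbf y-c(\bar q)|^2\quad\text{is small.} \tag{6}$$

Markov's inequality and Lemma 3, applied on both sides, now give the following.

**Fact 1.** Except with small probability, $\tau$ and $\tau'$ are true, $\operatorname{ind}(\tau)$ is odd, and $\operatorname{ind}(\tau')$ is even or $T-1$.

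### D.4 Each decoded ladder keeps up with the other side's proposal

For each proposal $q$, fix a distribution $\hat q$ over true ladders such that $f(\hat q)$ is the projection of $f(q)$ onto $\operatorname{conv}\{f(s_t)\}_t$. Take $\Phi(q)=f(q)-f(\hat q)$. It has norm at most $2\rho$, and it is monotone because projection is nonexpansive.

When $\tau$ is true, the projection inequality gives $\langle\Phi(q),f(q)-f(\tau)\rangle\ge\|\Phi(q)\|^2$. In all cases, both sides have absolute value at most $4\rho^2$. By (5) and Fact 1,

$$\mathbb E\|f(q)-f(\hat q)\|^2\le4\rho\delta+8\rho^2\Pr[\tau\text{ is not true}]\quad\text{is small.} \tag{7}$$

Let $\hat\nu=\mathbb E[\hat q\mid\mathcal F']$, which is supported on true ladders. By (6), (7) and Jensen's inequality, $\mathbb E|a'-c(\hat\nu)|^2$ is small. So Lemma 3 gives $\hat\nu(\operatorname{ind}>\operatorname{ind}(\tau'))\le1/200$, except with small probability.

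Since $\tau'$ is determined by $\mathcal F'$, this mass has the same expectation as $\hat q(\operatorname{ind}>\operatorname{ind}(\tau'))$. By (1), replacing $\hat q$ with $q$ changes it by at most $\sqrt h\,\|f(q)-f(\hat q)\|$. The expectation of that error is small, because the bounds obtained in D.3 and (7) are in fact $\mathrm{poly}(h)\,\delta$.

**Fact 2.** $\mathbb E\big[q(\operatorname{ind}>\operatorname{ind}(\tau'))\big]\le1/200+\text{small}$, and likewise for $q'$ and $\tau$.

### D.5 A decoded ladder cannot usually outrun its own proposal

Let $F_q$ be the distribution function of $\operatorname{ind}(s)+\xi$, where $s\sim q$ and $\xi$ is independent and uniform on $[0,1]$. It is continuous and piecewise linear. Define

$$\psi_q(t)=\int_t^{t+1}F_q(v)^2\,dv,\qquad \Phi(q)=-\sum_{t=0}^{T-2}\big(\psi_q(t+1)-\psi_q(t)\big)\,b_t .$$

The function $\psi_q$ is nondecreasing with values in $[0,1]$, so $\|\Phi(q)\|\le\sqrt h$. By (1), $\langle\Phi(q),f(s)\rangle=\psi_q(0)-\psi_q(\operatorname{ind}(s))$. Averaging over $s\sim r$ gives $\langle\Phi(q),f(r)\rangle=\psi_q(0)-\int F_q^2\,dF_r$. Integration by parts then yields

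$$\langle\Phi(q)-\Phi(r),f(q)-f(r)\rangle=-\int(F_q^2-F_r^2)\,d(F_q-F_r)=\tfrac12\int(F_q-F_r)^2\,d(F_q+F_r)\ge0 .$$

This is the identity behind the two-sample test of Lehmann (1951). It shows that $\Phi$ is monotone. Since $\int F_q^2\,dF_q=1/3$, inequality (5) reads

$$\mathbb E\,\psi_q(\operatorname{ind}(\tau))\le1/3+2\sqrt h\,\delta .$$

Finally, $\psi_q(t)\ge F_q(t)^2=q(\operatorname{ind}<t)^2$.

**Fact 3.** $\mathbb E\big[q(\operatorname{ind}<\operatorname{ind}(\tau))^2\big]\le1/3+\text{small}$, and likewise for $q'$ and $\tau'$.

### D.6 Combining the three facts

Independently draw two ladders from $q$ and two from $q'$. Let $E$ be the event that the conclusion of Fact 1 holds, both samples from $q$ have index at most $\operatorname{ind}(\tau')$, and both samples from $q'$ have index at most $\operatorname{ind}(\tau)$. By Facts 1 and 2, $\Pr[E]\ge1-1/50-\text{small}$.

If $E$ holds and $\operatorname{ind}(\tau)>\operatorname{ind}(\tau')$, then both samples from $q$ lie strictly below $\tau$. By Fact 3, this has probability at most $1/3+\text{small}$. The opposite strict inequality is symmetric. Therefore

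$$\Pr\big[E\text{ and }\operatorname{ind}(\tau)=\operatorname{ind}(\tau')\big]\ge\tfrac13-\tfrac1{50}-\text{small}.$$

Take $\delta=h^{-C_1}$ for a large integer constant $C_1$. The right side is then at least $1/4$, and $N,1/\kappa,1/\varepsilon$ are polynomial in $h$. On this event, the parities in Fact 1 force $\tau=s_{T-1}$. ∎

## E. Proof of the Converse in Theorem 2

Require every player's trunk actions to have probability at least $\zeta>0$, and take a behavioral Nash equilibrium of the restricted game, which exists for small $\zeta$ (Selten 1975). Let $x$ be its trunk part. Every $x_i[\sigma]$ is positive, so $P_i$ plays optimally in each subgame after each trunk sequence $\sigma$. The behavior in subgame $j$ is thus a Nash equilibrium of $\mathcal G_j(x)$.

Let $\zeta\to0$ along a convergent subsequence. We obtain $x^*\in Q$ and Nash equilibria $\beta_j$ of $\mathcal G_j(x^*)$. For the value vectors $g_i^*$ that they induce, $x_i^*$ maximizes $\langle\cdot,g_i^*\rangle$ over $Q_i$.

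Fix an $\eta$-net of $Q$ in the maximum norm, of size $(1/\eta)^{O(m)}$. For each net point $x$, solver $j$ writes down which vectors of root values, rounded within $\eta$, arise from $2n\eta$-Nash equilibria of $\mathcal G_j(x)$. This takes $(1/\eta)^{O(nm)}$ bits in total.

Each $\gamma_i(w,\cdot)$ is $n$-Lipschitz. So at the net point $x$ nearest to $x^*$, every $\beta_j$ qualifies, and $x_i$ maximizes $\langle\cdot,\tilde g_i\rangle$ up to $O(nm\eta)$. The solvers select the first net point and listed vectors with this last property, and play corresponding local equilibria independently. The result is a product distribution. By Lemma 1, with $\lambda$ a point mass, no strategy gains more than $O(nm\eta)$. Choosing $\eta=\Theta(\varepsilon/(nm))$ finishes the proof. ∎

## F. Proof of Theorem 3

Fix a code of $2^{\Omega(k)}$ words in $\{0,1\}^k$ with pairwise distance at least $k/4$. Alice and Bob hold nonempty subsets of it. Chance shows $P_1$ a uniform $\theta\in[k]$, and she chooses a bit $y$. A public fair coin then selects Alice's or Bob's subgame. There $P_2$, who sees only the coin, chooses a word $v$ from that solver's subset. Both players receive $\mathbf 1[v_\theta=y]$. The trunk has $7k+1$ nodes.

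If the subsets intersect, following a common word is an EFCE with welfare $2$. Any profile that uses different words in the two subgames has welfare at most $2-1/4$. A protocol within $1/16$ of the optimum therefore outputs equal words with probability at least $3/4$ when the subsets intersect. It never does so when they are disjoint.

With $k$ more bits to compare the words, the protocol decides set disjointness on a universe of size $2^{\Omega(k)}$. The bounded-error communication complexity of that problem is linear in the size of the universe (Kalyanasundaram and Schnitger 1992). The cost is therefore $2^{\Omega(m)}$. ∎
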